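# Optimal Observation Timing in a Pursuit-Evasion Differential Game Is PSPACE-Complete in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear-quadratic-Gaussian pursuit-evasion game of Huang and Zhu, a more maneuverable pursuer chooses when to pay for an exact observation of the state. They proposed a binary search that would locate the optimal times in logarithmically many steps. We show that no general method has comparable efficiency unless P = PSPACE. The data and the tolerance are written in binary, and ties within the tolerance are excluded. For a class of games with skew-symmetric drift, deciding whether the pursuer should observe at all is NP-complete in state dimension six. Deciding how many times it should observe is PSPACE-complete in a larger fixed dimension. The hard games are time-invariant and have scalar noise, but they use exponentially large frequencies and an exponentially small tolerance. The small tolerance is essential: a schedule whose estimation and observation cost is within a factor $1+\epsilon$ of the minimum can be generated with $O(\epsilon^{-4})$ monotone root searches per observation. We also give a two-dimensional game on which the binary search converges to a wrong time.

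## I. Introduction

Linear-quadratic pursuit-evasion games are attractive because Riccati equations give their solutions [2]. When measurements are costly, a player must also decide when to measure. This question goes back to early work in stochastic control [3], [4] and was later posed for differential games [5].

Huang and Zhu [1] introduced the Pursuit-Evasion Exposure-Concealment (PEEC) game, in which each observation is paid for by one player and seen by both. They reduce the Nash observation strategies to a deterministic scheduling problem for the more maneuverable player. They assert that its first-order conditions have a unique solution, and their Algorithm 1 searches for it in about $\log_2(T/\epsilon)$ iterations. Later work treats asset defense [6], escape-time restrictions on the gaps [7], and sensing-rate constraints [8]. To our knowledge, no complexity lower bound was known for the scheduling problem.

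The problem looks easy. There is one sensor, and each observation erases all uncertainty. On a time grid it is a concave least-weight subsequence problem, solvable in time linear in the number of grid points [9], [10]. The hardness proofs for sensor selection [11], for sensing and control co-design [12], and for nonnegativity of the output of a skew-symmetric system [13] all let the dimension grow. Fixing the dimension can remove such hardness, as it does for the bounded Skolem problem [14]. We show that here it does not.

Our contributions are as follows.

1. Deciding whether to observe at all is NP-complete for a class of six-dimensional games.
2. Deciding the optimal number of observations is PSPACE-complete in a fixed dimension $n_0$. Computing the first observation time is PSPACE-hard. These results, like the first, take the data and the tolerance in binary.
3. A $(1+\epsilon)$-optimal schedule can be generated with $O(\epsilon^{-4})$ root searches per observation. On the hard class, the work per observation is therefore polynomial in $1/\epsilon$. It cannot be polynomial in $\log(1/\epsilon)$ unless P = PSPACE.
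4. The uniqueness assertion and Algorithm 1 of [1] fail in dimension two.

Several ingredients are borrowed. Hardness with few variables and long coefficients is due to Manders and Adleman [15]; see also Nguyen and Pak [16]. Richardson [17] used sines to enforce integrality and to pack several variables into one. Our tree walk is related to the encoding of formulas by paths in layered planar graphs [18]. The Diophantine coding is classical [19], as is the cost rounding in the approximation scheme [20]. What is new is a realization of such encodings by a time-invariant Riccati equation, together with a reduction in which a long schedule evaluates a quantified formula using a fixed number of oscillators.

### A. Notation

A prime denotes transposition and a dot denotes a time derivative. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{Id}$ for the identity. A quantity is *moderate* if it is at most $2^{\mathrm{poly}}$, where poly is a polynomial in the input length. Auxiliary symbols are local to the appendix that introduces them.

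## II. Formulation

The state $x(t)\in\mathbb R^n$ starts at a known point and obeys
$$dx=(Ax+B_pu_p-B_eu_e)\,dt+C\,dw,$$
where $w$ is a standard Wiener process. The pursuer selects $N_p$ observation times in advance, and the evader selects $N_e$. At each of these times both players learn the state. Controls are adapted to the observations and have finite expected energy. The pursuer minimizes, and the evader maximizes,
$$J=\mathbb E\Big[x(T)'Q_Tx(T)+\int_0^T(x'Qx+u_p'R_pu_p-u_e'R_eu_e)\,dt\Big]+O_pN_p-O_eN_e .$$
Here $Q,Q_T\ge0$, $R_p,R_e>0$ and $O_p,O_e>0$. As in [1], the pursuer is at least as maneuverable as the evader:
$$D:=B_pR_p^{-1}B_p'-B_eR_e^{-1}B_e'\ge0 .$$

Let $K$ solve
$$-\dot K=Q+KA+A'K-KDK,\qquad K(T)=Q_T, \tag{1}$$
and define
$$\mu(s_1,s_2)=\operatorname{Tr}\big[e^{A(s_2-s_1)}CC'e^{A'(s_2-s_1)}K(s_2)DK(s_2)\big]\ge 0,$$
$$c(s,t)=\iint_{s\le s_1\le s_2\le t}\mu(s_1,s_2)\,ds_1\,ds_2 . \tag{2}$$
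The certainty-equivalent controls are
$$u_p=-R_p^{-1}B_p'K\hat x,\qquad u_e=-R_e^{-1}B_e'K\hat x, \tag{3}$$
where $\dot{\hat x}=(A-DK)\hat x$, and $\hat x$ is set to $x$ at time zero and at each observation.

Under (3), $J$ is a constant, plus the observation charges, plus $c(s,t)$ for each gap $(s,t)$ between observations [1, Corollary 1]. By (2), splitting a gap never increases its cost, so the evader does not observe. The pursuer chooses a *schedule* $\mathcal T$, with $0=t_0\le t_1\le\dots\le t_{N_p+1}=T$, to minimize
$$F(\mathcal T)=\sum_{i=0}^{N_p}c(t_i,t_{i+1})+O_pN_p . \tag{4}$$
The minimum $F^*$ is attained, and every minimizer has $N_p\le c(0,T)/O_p$. A schedule is *$\eta$-optimal* if $F(\mathcal T)\le F^*+\eta$.

An *instance* consists of rational game data, a rational tolerance $\eta>0$, and an integer $\Gamma$ such that $\|e^{At}\|\le\Gamma$ on $[0,T]$. All numbers are in binary. We study two problems.

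- **Count.** Given an instance and an integer $\bar N\ge0$, answer yes if every $\eta$-optimal schedule has $N_p>\bar N$. Answer no if every $\eta$-optimal schedule has $N_p\le\bar N$.
- **Observe.** This is Count with $\bar N=0$.

Both are promise problems: inputs that fall in neither case are excluded. Thus no difficulty comes from testing real numbers for equality.

Our lower bounds use *rotating games*. These have $T=1$, a single column $C$, and
$$A'=-A,\quad B_p=B_e=\mathrm{Id},\quad Q=0,\quad 0<Q_T\le2\,\mathrm{Id},\quad R_e=2R_p=\delta^{-1}\mathrm{Id},$$
with $0<\delta\le1/8$. For these games $D=\delta\,\mathrm{Id}>0$ and $\Gamma=1$.

**Remark 1.** In general, (3) need not be a saddle point, because the evader may profit from a long gap [7]. Our upper bounds concern problem (4). For rotating games we verify the saddle property, so the lower bounds concern the actual Nash observation strategies.

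**Remark 2.** Removing the evader from a rotating game and setting $R_p=\delta^{-1}\mathrm{Id}$ leaves (4) unchanged. The lower bounds therefore also hold for scheduling costly exact measurements in single-player LQG control.

## III. Complexity of Nash Strategies

We first settle the controls of rotating games. We then show that these games can impose a prescribed oscillating price on observation times, and use this to prove the lower bounds.

### A. The Nash Control Strategies

**Lemma 1.** *In a rotating game, let $Z(t)=(Q_T^{-1}+\delta(1-t)\mathrm{Id})^{-1}$.*

*(i) $\mu(s_1,s_2)=\delta\,|Z(s_2)e^{A(1-s_1)}C|^2$.*

*(ii) For every choice of observation times, the controls (3) form a saddle point.*

*(iii) For rational $s\le t$, the cost $c(s,t)$ can be computed within $2^{-j}$ in time polynomial in $j$ and the input length.*

*Proof.* See Appendix A. ∎

By (iii), the cost of a gap is easy to evaluate. The hardness below comes from the choice of the schedule.

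### B. The Nash Observation Strategies

Given rational frequencies $\nu_1,\dots,\nu_q\ge0$, let $z(t)\in\mathbb R^{2q}$ list the pairs $(\cos2\pi\nu_it,\ \sin2\pi\nu_it)$.

**Lemma 2.** *Let $V(t)=z(t)'Hz(t)$, where $H$ is symmetric, its entries are rational polynomials in $1/\pi$, and*
$$8\pi q\,\|H\|\max_i\nu_i\le1. \tag{5}$$
*For rational $\eta\in(0,1)$, one can construct in polynomial time a rotating game of dimension $2q$ with*
$$|\mu(s_1,s_2)-1+\dot V(s_1)|\le\eta\qquad(0\le s_1\le s_2\le1). \tag{6}$$
*For every $O_p$ and every schedule, $F(\mathcal T)+\int_0^1V\,dt$ is then within $\eta$ of*
$$G(\mathcal T):=\sum_{i=0}^{N_p}\Big(\frac{h_i^2}{2}+h_iV(t_i)\Big)+O_pN_p,\qquad h_i=t_{i+1}-t_i. \tag{7}$$

*Proof.* See Appendix B. ∎

**Remark 3.** Formula (7) is the energy of a chain of springs in a potential $V$. Moving one observation by $1/M$ from an evenly spaced schedule costs order $M^{-2}$. A potential of height $\Lambda M^{-2}$ that varies on the scale $1/M$ has slope of order $\Lambda/M$. For large $M$ it satisfies (5), however large the fixed number $\Lambda$ is. Weak oscillations can therefore act as hard constraints on small displacements.

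**Theorem 1.** *Observe is NP-complete for rotating games. It is NP-hard already for $n=6$.*

*Proof.* See Appendix C. ∎

In this reduction the best single observation time encodes a modular square root. Long schedules can encode much more.

**Theorem 2.** *Count is in PSPACE. There is an absolute constant $n_0$ such that Count is PSPACE-hard for rotating games with $n=n_0$. Hardness holds even when the optimal number of observations is known to be one of two consecutive integers.*

*Proof.* See Appendix D for hardness and Appendix E for membership. ∎

**Remark 4.** The index of an observation encodes the universal variables of a quantified formula. Its displacement from an even grid encodes the existential variables. The springs prevent an existential choice from depending on universal variables quantified after it. The formula is stored in the digits of the matrix entries, so the dimension does not grow.

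**Corollary 1.** *Consider rotating games, with $\eta$ in binary.*

*(i) For $n=n_0$, it is PSPACE-hard to compute $F^*$ within $\eta$. It is also PSPACE-hard to compute, within $\eta$, the first observation time of some $\eta$-optimal schedule.*

*(ii) For $n=6$ and $N_p=1$ prescribed, it is NP-hard to locate an optimal observation time within $\eta$.*

*Proof.* See the ends of Appendices D and C, respectively. ∎

### C. Computational Methods

We now show what remains achievable. Fix $\epsilon\in(0,1]$ and set
$$p=\lceil14/\epsilon\rceil,\qquad \theta=O_p/p,\qquad \bar\jmath=(p+1)(2p+1).$$
For an integer $i\ge0$, a call $\mathrm{Next}(s,i)$ returns a time $t\in[s,T]$ such that $c(s,t)\le(i+1)\theta$, and such that $c(s,t)>i\theta$ unless $t=T$. Since $c(s,\cdot)$ is continuous and nondecreasing, bisection is valid for this task.

**Algorithm A.**

1. If $\mathrm{Next}(0,p)=T$, stop without observing. Otherwise set $s=0$.
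2. Set $\tau_j=s$ for $0\le j<p$. For $j=p,\dots,\bar\jmath$, set
$$\tau_j=\max_{0\le i\le j-p}\mathrm{Next}(\tau_i,\ j-p-i).$$
3. Let $j$ be the least index with $\tau_j=T$, or $j=\bar\jmath$ if there is none. Trace the maximizing indices back from $j$ to obtain a partition of $[s,\tau_j]$. Output, in increasing order, its points that lie in $(s,T)$.
4. If $\tau_j<T$, set $s=\tau_j$ and return to Step 2.

**Proposition 1.** *For every game with $D\ge0$, Algorithm A outputs a schedule with $F(\mathcal T)\le(1+\epsilon)F^*$. It makes $O(\epsilon^{-4})$ calls before each output and before stopping, with an absolute implied constant. For rotating games, this delay is polynomial in $1/\epsilon$ and the input length, counted in bit operations.*

*Proof.* See Appendix F. ∎

**Remark 5.** The games of Lemma 2 have $F^*\le c(0,1)\le2$. A $(1+\eta/2)$-optimal schedule for them is thus $\eta$-optimal. By Corollary 1, replacing $1/\epsilon$ with $\log(1/\epsilon)$ in the last sentence of Proposition 1 would imply P = PSPACE.

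## IV. An Example

We exhibit a failure of Algorithm 1 of [1] that needs no complexity assumption. For $N_p=1$, that algorithm bisects $[0,T]$ according to the sign of
$$\frac{d}{dt}F(\{t\})=\int_0^t\mu(s,t)\,ds-\int_t^T\mu(t,s)\,ds .$$
It moves left when the sign is positive.

Take an integer $j\ge1$. Apply Lemma 2 with $q=1$ and
$$\nu=16j+\tfrac14,\qquad V(t)=\frac{\sin^2(2\pi\nu t)}{8\pi\nu},\qquad \eta=\frac1{64\nu^2}.$$
By (6), the derivative is within $\eta$ of
$$2t-1-V(t)+\tfrac14(1-t)\sin(4\pi\nu t).$$
On $|t-\frac12|\le\frac1{32}$ we have $|2t-1-V(t)|+\eta<0.07$ and $(1-t)/4>0.11$. There the derivative has the sign of the sine whenever the sine has modulus at least $0.9$. The interval contains at least $4j$ consecutive extrema of the sine. The first-order condition therefore has at least $4j-1$ solutions.

The sine equals $1$ at $t=1/2$ and $\cos(\pi/32)$ at $t=15/32$. The search first moves left from $1/2$. It then tests $1/4$, $3/8$, $7/16$ and $15/32$, unless it stops or moves left earlier. At $15/32$ it moves left. For any tolerance below $1/32$, its output is at most $15/32$.

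On the other hand,
$$G(\{t\})=\tfrac14+O_p+(t-\tfrac12)^2+(1-t)V(t),$$
and $V$ vanishes at $\frac12-\frac1{8\nu}$. Every minimizer of $F(\{t\})$ thus has $(t-\frac12)^2\le(8\nu)^{-2}+2\eta$, which gives $|t-\frac12|<\frac1{64}$. The search misses every optimal time by more than $T/64$, however small its tolerance.

## V. Conclusions

Separating control from observation in the PEEC game does not make the observation problem easy. With binary data and tolerance, it is NP-hard in dimension six and PSPACE-complete in a fixed dimension. Near-optimal schedules can still be generated with polynomially many root searches in $1/\epsilon$ per observation.

The constant $n_0$ given by our proof is large, and we have not optimized it. Our hard games have exponentially large $\|A\|T$. The complexity of high-precision scheduling when $\|A\|T$ is polynomially bounded, as in the experiments of [1], is not settled here.

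## Appendix

### A. Proof of Lemma 1

(i) We have $\dot Z=\delta Z^2$ and $Z(1)=Q_T$, and $e^{At}$ is orthogonal. Hence $K(t)=e^{A'(1-t)}Z(t)e^{A(1-t)}$ solves (1). Substitution gives (i). Note also that $\|K\|\le2$.

(ii) Let the players add $d_p$ and $d_e$ to (3). By completion of squares [1, Lemma 1], $J$ is a term independent of the controls plus
$$\mathbb E\int_0^1\Big(\frac1{2\delta}|d_p+2\delta K(x-\hat x)|^2-\frac1\delta|d_e+\delta K(x-\hat x)|^2\Big)dt .$$
On a gap starting at $t_i$, write $x-\hat x=m+\zeta$, where
$$\dot m=Am+d_p-d_e,\qquad m(t_i)=0,\qquad \zeta(t)=\int_{t_i}^te^{A(t-s)}C\,dw(s).$$
On this gap $d_p$, $d_e$ and $m$ are determined by the information at $t_i$. The term $\zeta$ is centered and independent of that information. The change in $J$ is therefore
$$\mathbb E\Big[\frac1{2\delta}\|d_p+2\delta Km\|_2^2-\frac1\delta\|d_e+\delta Km\|_2^2\Big],$$
where $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

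If only one player deviates, by $d$, then $\|m\|_2\le\|d\|_2$ and $\|\delta Km\|_2\le\|d\|_2/4$. For the pursuer, the change is at least $(\frac18-\frac1{16})\delta^{-1}\mathbb E\|d\|_2^2\ge0$. For the evader, it is at most $(\frac18-\frac9{16})\delta^{-1}\mathbb E\|d\|_2^2\le0$.

(iii) Put $v(u)=e^{A(1-u)}C$. From (i) and $\dot Z=\delta Z^2$,
$$c(s,t)=\int_s^tv(u)'\big(Z(t)-Z(u)\big)v(u)\,du .$$
The series $Z(u)=\sum_k(-\delta(1-u))^kQ_T^{k+1}$ converges with ratio at most $1/4$. It therefore suffices to compute polynomially many moments
$$I_k(h)=\int_0^hu^ke^{Au}CC'e^{A'u}\,du,\qquad h\le1 .$$
When $h\|A\|\le1$, Taylor series give these moments and $e^{Ah}$. For larger $h$, use $e^{2Ah}=(e^{Ah})^2$ and
$$I_k(2h)=I_k(h)+e^{Ah}\Big(\sum_{i\le k}\binom kih^{k-i}I_i(h)\Big)e^{A'h}.$$
Polynomially many doublings are needed, and each multiplies the error by a moderate factor. Polynomially many working bits suffice. ∎

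### B. Proof of Lemma 2

Write $\dot z=\Omega z$, where $\Omega$ is skew-symmetric and $\|\Omega\|=2\pi\max_i\nu_i$. Set
$$S=q^{-1}\mathrm{Id}-(H\Omega+\Omega'H).$$
Since $|z|^2=q$, we have $z'Sz=1-\dot V$. By (5), $\|qS-\mathrm{Id}\|\le1/2$. Thus $S>0$ and $z'Sz\le3/2$, and the binomial series computes $S^{1/2}$ in polynomial time.

Let $\gamma>0$ be a small rational. Choose a rational skew-symmetric $A$, a rational symmetric $Q_T$ and a rational vector $\bar z$ within $\gamma$ of $-\Omega$, $S^{1/2}$ and $z(1)$, respectively. Set $\delta=\gamma^2$ and $C=\bar z/\gamma$. If $\gamma q$ is below an absolute constant, these data define a rotating game. Lemma 1 gives
$$\mu(s_1,s_2)=|Z(s_2)e^{A(1-s_1)}\bar z|^2 .$$

We have $\|Z-Q_T\|\le4\gamma^2$. Variation of constants gives $\|e^{Au}-e^{-\Omega u}\|\le\gamma$ for $u\in[0,1]$, because both flows are orthogonal. Also $e^{-\Omega(1-s_1)}z(1)=z(s_1)$. Hence
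$$\mu(s_1,s_2)=|S^{1/2}z(s_1)|^2+O(\gamma\sqrt q),$$
with an absolute implied constant. Taking $\gamma$ to be a small constant times $\eta/q$ proves (6).

Finally,
$$\int_s^t(t-u)(1-\dot V(u))\,du=\frac{(t-s)^2}2+(t-s)V(s)-\int_s^tV(u)\,du .$$
Sum this over the gaps. Their triangles in (2) have total area at most $1/2$, so (6) gives the last assertion. ∎

In particular, an $\eta$-optimal schedule minimizes $G$ within $3\eta$. We use this in both reductions.

### C. Proof of Theorem 1

*Membership.* Let $N_{\max}$ be a moderate integer above $c(0,1)/O_p$. The saving $c(0,1)-\sum_ic(t_i,t_{i+1})$ is the $\mu$-mass of the pairs $(s_1,s_2)$ separated by some observation. A union bound gives
$$F(\varnothing)-F(\mathcal T)\le\sum_{i=1}^{N_p}\big(F(\varnothing)-F(\{t_i\})\big).$$
In a yes instance, $F(\varnothing)>F^*+\eta$, so some $t$ has $F(\{t\})<F(\varnothing)-\eta/N_{\max}$. In a no instance, $F(\{t\})\ge F(\varnothing)$ for all $t$. Since $c$ has a moderate Lipschitz constant, a rounding of $t$ to polynomially many bits is a certificate. Lemma 1(iii) verifies it.

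*The source problem.* Given positive integers $a,b,c_0$, it is NP-complete to decide whether $y^2\equiv a\pmod b$ has a solution with $0<y<c_0$ [15], [21, problem AN1]. On writing $y^2=a+bx$, the bounds on $y$ become an interval of integers $x$. Test one endpoint directly if necessary, and shift $x$ to center the interval. The following problem is therefore NP-hard: given $a,b\ge1$ and $X\ge0$, are there integers $x,y$ with
$$y^2=a+bx,\qquad |x|\le X\,? \tag{8}$$

*The potential.* Set $Y=3(a+b(X+1)+1)$ and $\Lambda=64(X^2+1)$. Let $\beta$ be a large even integer and $M$ a positive multiple of $2\beta^2$. The implied constants below are bounded by fixed polynomials in $a,b,X$ and do not depend on $\beta$ or $M$.

With $\xi=M(t-\frac12)$, define
$$f_1=\Big(\frac{\beta^2}{2\pi^2}-a\Big)\cos\frac{2\pi\xi}{\beta^2}-\frac{\beta^2}{2\pi^2}\cos2\pi\xi-\frac{b\beta^2}{2\pi}\sin\frac{2\pi\xi}{\beta^2},\qquad f_2=\sin\pi\beta\xi,$$
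$$\Phi=f_1^2+Y^2f_2^2,\qquad V=\Lambda\Phi/M^2 .$$
The three frequencies $M/\beta^2$, $M$ and $M\beta/2$ are even integers. Thus $f_1$ and $f_2$ are linear in the corresponding $z(t)\in\mathbb R^6$, and $V(0)=\Lambda a^2/M^2$.

For $|\xi|\le X+1$, Taylor's formula gives
$$f_1=(\beta/\pi)^2\sin^2\pi\xi-a-b\xi+O(1/\beta). \tag{9}$$
If also $\xi=x+v/\beta$, with $x$ an integer and $|v|\le Y$, then
$$f_1=v^2-a-bx+O(1/\beta),\qquad |f_2|=|\sin\pi v|. \tag{10}$$
A solution of (8) therefore gives $\Phi=O(1/\beta)$ at $\xi=x+y/\beta$.

Conversely, suppose $|\xi|\le X+1$ and $\Phi\le1/16$. Write $\xi=x+v/\beta$, with $x$ a nearest integer. We use $|\sin\pi u|\ge2\operatorname{dist}(u,\mathbb Z)$. By (9), $(2v/\pi)^2\le a+b(X+1)+1$, so $|v|\le Y$. By (10), the integer $y$ nearest to $v$ satisfies $|v-y|\le1/(8Y)$, and hence $|v^2-y^2|\le1/4$. Thus $|y^2-a-bx|\le\frac12+O(1/\beta)<1$. We conclude that
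$$y^2=a+bx,\qquad|\xi-x|\le Y/\beta. \tag{11}$$

*The price.* Set $O_p=\frac14+\frac12V(0)-(X^2+\frac12)/M^2$. By (7),
$$M^2\big(G(\{t\})-G(\varnothing)\big)=\xi^2-X^2-\tfrac12+(1-t)\Lambda\Phi+\frac{\Lambda a^2\xi}M. \tag{12}$$
If (8) is solvable, (12) is at most $-\frac12+O(1/\beta)$ for some $t$. If it is not, (12) is at least $\frac12-O(1/\beta)$ for all $t$, by the following three cases.

- If $|\xi|>X+1$, then $\xi^2+\Lambda a^2\xi/M\ge(X+1)^2-O(1/\beta)$.
- If $|\xi|\le X+1$ and $\Phi>1/16$, then $1-t\ge1/4$ and $(1-t)\Lambda\Phi\ge X^2+1$.
- Otherwise (11) holds with $|x|\ge X+1$, so $\xi^2\ge(X+1)^2-O(1/\beta)$.

Schedules with $N_p\ge2$ have
$$G\ge\frac1{2(N_p+1)}+O_pN_p\ge\tfrac23-O(1/\beta),$$
whereas $G(\varnothing)=\frac12+O(1/\beta)$.

Choose a moderate $\beta$ that makes all these error terms smaller than $1/100$. With $\beta$ fixed, $\|H\|$ is proportional to $M^{-2}$ and the frequencies are proportional to $M$. A moderate $M$ therefore satisfies (5). Apply Lemma 2 with $q=3$ and $\eta=1/(64M^2)$. Every $\eta$-optimal schedule has one observation if (8) is solvable, and none otherwise. This proves the theorem.

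For Corollary 1(ii), the difference $\min_tF(\{t\})-F(\varnothing)$ has modulus at least $14\eta$, and its sign decides (8). The function $F(\{t\})$ is $3$-Lipschitz. Evaluating it within distance $\eta$ of a minimizer reveals that sign. ∎

### D. Proof of Theorem 2: Hardness

It is PSPACE-complete to decide the truth of
$$\Psi=\exists\sigma_{\ell-1}\forall\alpha_{\ell-1}\cdots\exists\sigma_0\forall\alpha_0\ \psi(\sigma,\alpha),$$
where $\psi$ is a conjunction of $m\ge1$ clauses with three literals each [21], [22].

Put $U=2^\ell$, and regard $\sigma$ and $\alpha$ as integers in $[0,U)$ with these binary digits. Let $g_\alpha=\gcd(U,\alpha)$. Then $\Psi$ is true if and only if there is a map $\alpha\mapsto\sigma(\alpha)$ that satisfies $\psi$ for every $\alpha$ and obeys
$$\lfloor\sigma(\alpha-1)/g_\alpha\rfloor=\lfloor\sigma(\alpha)/g_\alpha\rfloor\qquad(0<\alpha<U). \tag{13}$$
Indeed, $\sigma_i$ may depend only on $\lfloor\alpha/2^{i+1}\rfloor$. This quotient is the same for $\alpha-1$ and $\alpha$ exactly when $2^i\ge g_\alpha$.

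We translate $\Psi$ into a chain of integers, then into a polynomial, and then into a potential.

*Step 1: a chain of integers.* Let $L=2\ell+m$ and $N=UL-1\ge5$. Define
$$(d_0,\dots,d_{L-1})=(U,U/2,\dots,2,\ \underbrace{1,\dots,1}_{m},\ 2,4,\dots,U).$$
Let $e_j=1$ for $j\ge\ell+m$, and $e_j=0$ otherwise. For $k=\alpha L+j\in[0,N]$ with $0\le j<L$, set
$$u_k=\gcd(d_j,\alpha+e_j).$$
In block $\alpha$, the sequence $u_k$ descends through the powers of two from $g_\alpha$ to $1$, and then ascends to $g_{\alpha+1}$. Values may repeat. Also $u_0=u_N=U$.

Assign the clauses to the positions $j=\ell,\dots,\ell+m-1$. Describe literal $i$ at position $j$ by a power of two $b_{ij}\le U^2$ and a bit $s_{ij}$, chosen so that the literal is true exactly when
$$\lfloor(1+2\sigma+2U\alpha)/b_{ij}\rfloor+s_{ij}\ \text{ is even}.$$
At the other positions put $b_{ij}=1$ and $(s_{1j},s_{2j},s_{3j})=(0,1,1)$.

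For an integer $x$, call $(k,x)$ *admissible* if

- $x+U$ is an odd multiple of $u_k$, and
- $\lfloor(x+U+2U\alpha)/b_{ij}\rfloor+s_{ij}$ is even for some $i\in\{1,2,3\}$.

The second condition always holds at positions without a clause. An *admissible chain* is a sequence $x_0,\dots,x_N$ with $x_0=x_N=0$ and every $(k,x_k)$ admissible. Put
$$E(x)=\sum_{k=0}^{N-1}(x_{k+1}-x_k)^2,\qquad E_0=U^2-U .$$

**Claim 1.** *If $\Psi$ is true, some admissible chain has $E=E_0$ and all $|x_k|\le U$. If $\Psi$ is false, every admissible chain has $E\ge E_0+1$.*

*Proof.* An odd multiple of $u$ and an odd multiple of $2u$ differ by at least $u$. Thus $|x_{k+1}-x_k|\ge|u_{k+1}-u_k|$. A descent from $g$ to $1$, or the reverse ascent, contributes $(g^2-1)/3$ to $\sum_k(u_{k+1}-u_k)^2$. Since $g_0=g_U$ and $\sum_{\alpha=1}^Ug_\alpha^2=(3U^2-U)/2$,
$$E\ge\frac23\sum_{\alpha=1}^U(g_\alpha^2-1)=E_0 .$$

Consider the binary tree whose nodes at level $u\in\{1,2,4,\dots,U\}$ are the odd multiples of $u$ in $(0,2U)$. Its root is $U$. A node $v$ at level $u>1$ has children $v\pm u/2$. The leaf $2\sigma+1$ has the ancestor $u(2\lfloor\sigma/u\rfloor+1)$ at level $u$.

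For a node $v$ at level $u<U$, exactly one of $v\pm u$ is an odd multiple of $2u$, namely its parent. Hence $E=E_0$ holds exactly when $x_k+U$ is a walk in this tree that stays put whenever $u_{k+1}=u_k$.

Such a walk rests at one leaf $2\sigma(\alpha)+1$ during the clause positions of block $\alpha$. Admissibility says that $\psi(\sigma(\alpha),\alpha)$ holds. Between blocks $\alpha-1$ and $\alpha$ the walk rises only to level $g_\alpha$, which gives (13). Thus $\Psi$ is true.

Conversely, given a satisfying map that obeys (13), let $x_k+U$ be the ancestor of $2\sigma(\alpha)+1$ at level $u_k$. This chain is admissible and has energy $E_0$. As $E$ is always an integer, the claim follows. ∎

*Step 2: a polynomial with a fixed number of variables.*

**Claim 2.** *There is an absolute constant $r$ with the following property. From $\Psi$ one can compute in polynomial time an integer $Y\ge NU$ and a polynomial $P\in\mathbb Z[y_1,\dots,y_r]$, which is a sum of squares and has degree at most four, such that for $0\le k\le N$:*

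*(a) if $P$ has an integer zero with $(y_1,y_2)=(k,x)$, then $(k,x)$ is admissible;*

*(b) if $(k,x)$ is admissible and $|x|\le U$, there is such a zero with all $|y_i|\le Y$.*

*Proof.* Admissibility uses eight tables indexed by $j$, namely $d_j$, $e_j$, $b_{ij}$ and $s_{ij}$. Their entries lie in $[0,U^2]$. We store them by Gödel's coding. Let $\Delta=U^2L!$. The numbers $1+(j+1)\Delta$, for $0\le j<L$, are pairwise coprime and exceed $U^2$. For each table, the Chinese remainder theorem gives one integer whose residue modulo $1+(j+1)\Delta$ is entry $j$. These integers are computable in polynomial time.

With these constants, one fixed finite sequence of operations on $(k,x)$ tests admissibility. The operations are $+$, $-$, $\times$, floor division by a positive integer, and gcd with a positive first argument. The sequence computes $\alpha$, $j$, the table entries and $u_k$. It then checks that
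$$(x+U+u_k)\bmod 2u_k=0,\qquad \prod_{i=1}^3\Big(\big(\lfloor(x+U+2U\alpha)/b_{ij}\rfloor+s_{ij}\big)\bmod2\Big)=0 .$$

Introduce a variable for each intermediate result. Ring operations are equations of degree at most two. The other operations are expressed as follows.

- The relation $v=\lfloor a/b\rfloor$ means $a-vb\ge0$ and $b-1-a+vb\ge0$.
- The relation $v=\gcd(a,b)$ means $v\ge0$, $a=va_1$, $b=vb_1$ and $v=aa_2+bb_2$ for some integers $a_1,a_2,b_1,b_2$.
- By Lagrange's theorem, an integer is nonnegative exactly when it is a sum of four squares.

This gives a fixed number of quadratic equations. Let $P$ be the sum of their squares. The equations force each intermediate result in turn, which proves (a). When $|x|\le U$, the intermediate results and suitable auxiliary integers are bounded by a fixed polynomial in $N$, $U$ and the constants. This gives $Y$ and proves (b). ∎

*Step 3: reading $r$ integers from one time.* Set
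$$\Lambda=2N^3U^2,\qquad \varepsilon=\frac1{48NY+8\Lambda},\qquad W=9rY/\varepsilon .$$
Choose a moderate integer $\beta\ge W/\varepsilon$ such that, for all real vectors $y$ and $\rho$,
$$\max_i|y_i|\le W,\quad \max_i|\rho_i-y_i|\le\frac W\beta+\frac{56W^3}{\beta^2}\quad\Longrightarrow\quad|P(\rho)-P(y)|\le\frac\varepsilon2. \tag{14}$$
This is possible because $P$ has a moderate Lipschitz constant on $[-2W,2W]^r$.

Let $M\ge4N^2Y$ be a multiple of $\beta N$, to be fixed later. Put $M_1=N$ and $M_i=M\beta^{i-2}$ for $2\le i\le r$. Each ratio $M_{i+1}/M_i$ is a multiple of $\beta$. Define
$$\rho_i(t)=\frac\beta{2\pi}\sin\frac{2\pi M_it}\beta,\qquad \Phi(t)=P(\rho(t))+\frac{\beta^2}{W^2}\sum_{i=2}^r\sin^2(\pi M_it)\ \ge0 .$$

**Claim 3.** *Let $0<k<N$ be an integer, and write $t=k/N+\xi/M$.*

*(a) If $(k,x)$ is admissible and $|x|\le U$, then $\Phi(t)\le\varepsilon$ for some $\xi$ with $|\xi-x|\le\varepsilon$.*

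*(b) If $|\xi|\le Y$ and $\Phi(t)\le1/2$, then $(k,x)$ is admissible for some integer $x$ with $|\xi-x|\le\varepsilon$.*

*Proof.* Say that $t$ *represents* $y\in\mathbb Z^r$ if, for every $i$,
$$|y_i|\le W,\qquad M_it\in y_i+\zeta_i+\beta\mathbb Z\quad\text{for some }|\zeta_i|\le W/\beta .$$
In that case $|y_i+\zeta_i|\le2W$. The bound $|\sin u-u|\le|u|^3/6$ then shows that $\rho(t)$ satisfies the hypothesis of (14). Hence $|P(\rho(t))-P(y)|\le\varepsilon/2$.

(a) Take the zero $y$ from Claim 2(b), and let $t=\sum_iy_i/M_i$. In $M_it$, the terms with index below $i$ are multiples of $\beta$. Those with index above $i$ sum to a number $\zeta_i$ with $|\zeta_i|\le2Y/\beta$. Thus $t$ represents $y$, and
$$\Phi(t)\le\frac\varepsilon2+\frac{4\pi^2rY^2}{W^2}\le\varepsilon .$$
Also $|\xi-x|=|\zeta_2|\le\varepsilon$.

(b) For $i\ge2$, let $\zeta_i$ be $M_it$ minus a nearest integer. Since $P\ge0$ and $\Phi(t)\le1$, we have $|\zeta_i|\le W/(2\beta)$. Define
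$$y_1=k,\qquad \zeta_1=N\xi/M,\qquad y_2=\xi-\zeta_2,\qquad y_i=\beta\zeta_{i-1}-\zeta_i\quad(i\ge3).$$
We have $M_1t=k+\zeta_1$ and $M_2t\in\xi+\beta\mathbb Z$. For $i\ge3$ we have $M_it\in\beta\zeta_{i-1}+\beta\mathbb Z$. Hence all $y_i$ are integers. They satisfy $|y_i|\le W$, and $|\zeta_1|\le Y/\beta$, so $t$ represents $y$.

Therefore $0\le P(y)\le\frac12+\frac\varepsilon2<1$, and so $P(y)=0$. Apply Claim 2(a) with $x=y_2$. ∎

*Step 4: the game.* Define
$$V(t)=\frac\Lambda{M^2}\sin^2\big(\pi(N-1)t\big)\,\Phi(t),\qquad O_p=\frac1{2N(N-1)}-\frac{E_0+1/2}{2M^2}.$$
Since $M\ge4N^3U$, we have $M^2\ge N^3(E_0+1)$ and $O_p>0$.

The polynomial $P$ has $r$ variables and degree at most four. Expanding products of sines therefore writes $V$ as a sum of sines and cosines whose number is bounded by an absolute constant. The frequencies are rational and at most $\kappa M$, and the coefficients are at most $\kappa/M^2$ in modulus. Here $\kappa$ is moderate and independent of $M$.

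Include the frequency zero, so that one coordinate of $z(t)$ equals $1$. Then $V=z'Hz$, and after padding, the number $q$ of frequencies is an absolute constant. Put $n_0=2q$. Choose a moderate $M$ large enough for (5). Apply Lemma 2 with $\eta=1/(64M^2)$. The whole construction takes polynomial time.

Consider a schedule with $g=N_p+1$ gaps. Write $t_k=k/g+\xi_k/M$, so that $\xi_0=\xi_g=0$, and let $f(g)=1/(2g)+O_pg$. By (7),
$$\hat G:=2M^2\big(G+O_p-f(N)\big)=2M^2\big(f(g)-f(N)\big)+R,$$
where
$$R=\sum_{k=0}^{g-1}(\xi_{k+1}-\xi_k)^2+2M^2\sum_{k=0}^{g-1}h_kV(t_k)\ \ge0 .$$
For chains with $N$ steps, we will use the elementary bound
$$|\xi_k|\le Y\ \text{ and }\ |\xi_k-x_k|\le\varepsilon\ \text{ for all }k\quad\Longrightarrow\quad|E(\xi)-E(x)|\le12NY\varepsilon<\tfrac14. \tag{15}$$
There are four cases.

**Case 1: $g=N-1$.** Here $\hat G=E_0+\frac12+R$. Equal spacing gives $R=0$, because $V$ vanishes at the multiples of $1/(N-1)$. The minimum is exactly $E_0+\frac12$.

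**Case 2: $g\notin\{N-1,N\}$.** We have $f(N-1)>f(N)$, and direct calculation gives
$$f(N+1)-f(N)\ge N^{-3}-\frac{E_0+1/2}{2M^2},\qquad f(N-2)-f(N-1)\ge N^{-3}.$$
Convexity of $f$ and $M^2\ge N^3(E_0+1)$ give $\hat G\ge E_0+1$.

**Case 3: $g=N$ and $\Psi$ is true.** Take the chain of Claim 1, and choose $t_1,\dots,t_{N-1}$ by Claim 3(a). These times are increasing, since $|\xi_k|/M\le1/(4N^2)$. By (15) and $V(0)=0$,
$$\hat G=R\le E_0+12NY\varepsilon+2\Lambda\varepsilon=E_0+\tfrac14 .$$

**Case 4: $g=N$ and $\Psi$ is false.** We show that $\hat G>E_0+\frac34$. Suppose instead that $R\le E_0+\frac34\le U^2$. Every increment of $\xi$ has modulus at most $U$. Hence $|\xi_k|\le NU\le Y$ and $|t_k-k/N|\le1/(4N^2)$. In particular, $h_k\ge1/(2N)$.

For $0<k<N$, the number $(N-1)t_k$ is within $1/(4N)$ of $k-k/N$. Its distance from $\mathbb Z$ is at least $1/(2N)$, so $\sin^2(\pi(N-1)t_k)\ge N^{-2}$. It follows that
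$$U^2\ge R\ge\Lambda\Phi(t_k)/N^3,$$
that is, $\Phi(t_k)\le1/2$. Claim 3(b) and (15) now give an admissible chain with $E<E_0+1$. This contradicts Claim 1.

*Conclusion.* An $\eta$-optimal schedule minimizes $\hat G$ within $6M^2\eta=3/32<1/4$. By the four cases, it has $N-1$ observations if $\Psi$ is true and $N-2$ if $\Psi$ is false. Taking $\bar N=N-2$ completes the reduction.

We finish with Corollary 1(i). If $\Psi$ is false, $\min G$ equals the explicit value from Case 1. If $\Psi$ is true, it is smaller by at least $1/(8M^2)=8\eta$. Since $\int_0^1V\,dt$ can be computed term by term, knowing $F^*$ within $\eta$ decides $\Psi$.

Moreover, every $\eta$-optimal schedule has $R\le U^2$, so $|t_1-1/g|\le U/M\le1/(4N^3)$. The numbers $1/N$ and $1/(N-1)$ differ by more than $N^{-2}$. Knowing $t_1$ within $\eta$ therefore determines $g$ and decides $\Psi$. ∎

### E. Proof of Theorem 2: Membership

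*Evaluating $c$.* The matrix $K$ is the value matrix of the regulator $\dot x=Ax+D^{1/2}u$, with running cost $x'Qx+|u|^2$ and terminal weight $Q_T$. Using $u=0$ gives
$$0\le K\le\kappa\,\mathrm{Id},\qquad \kappa=\Gamma^2(\|Q_T\|+T\|Q\|).$$
The optimal control from a state $x$ has energy at most $\kappa|x|^2$. Hence the forward transition matrices of $A-DK$ have norm at most $\Gamma_1=\Gamma(1+\sqrt{\kappa T\|D\|})$, which is moderate.

Run the explicit Euler scheme for (1) backward from $T$, with step $h$ and symmetric rounding errors of norm at most $h^2$. Let $\tilde K$ be the piecewise linear interpolant, and let $\Delta=\tilde K-K$. While $\|\Delta\|\le1$,
$$-\dot\Delta=(A-DK)'\Delta+\Delta(A-DK)-\Delta D\Delta+\mathcal E,\qquad\|\mathcal E\|\le\kappa_1h,$$
with $\kappa_1$ moderate. Consequently
$$\|\Delta(t)\|\le\Gamma_1^2\int_t^T\big(\|D\|\,\|\Delta(s)\|^2+\kappa_1h\big)\,ds .$$
Once $1/h$ exceeds a moderate threshold, continuity gives $\|\Delta\|\le2\Gamma_1^2T\kappa_1h$ throughout $[0,T]$.

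The scheme stores only one matrix and a counter. It therefore computes $K$ to polynomially many bits in polynomial space. The same argument applies to $e^{At}$. Since $\mu$ has a moderate bound and a moderate Lipschitz constant, Riemann sums compute $c$ in polynomial space.

*Optimizing.* An optimal schedule has a moderate number of observations. Choose a uniform grid with $2^j$ cells, with $j$ polynomial, such that rounding this schedule to the grid adds at most $\eta/2$ to its cost. Coincident points may be merged.

For grid points $s<t$, assign the edge $(s,t)$ a dyadic weight within $\eta2^{-j-2}$ of $c(s,t)+O_p$. The weight of any path from $0$ to $T$ is then within $\eta/4$ of $F+O_p$. Every minimum-weight path is thus an $\eta$-optimal schedule.

Order the pairs (weight, number of edges) lexicographically. Let $d_i(s,t)$ be the least pair over paths with at most $2^i$ edges, with $d_i(s,s)=(0,0)$. Then
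$$d_{i+1}(s,t)=\min_{s\le u\le t}\big(d_i(s,u)+d_i(u,t)\big).$$
As in Savitch's theorem [23], recursive evaluation computes $d_j(0,T)$ in polynomial space. This gives the number of observations of one $\eta$-optimal schedule, which decides Count. ∎

### F. Proof of Proposition 1

We always have $F^*\ge\min\{c(0,T),O_p\}$. If Step 1 stops, then $c(0,T)\le(1+1/p)O_p$, and the empty schedule meets the guarantee. Otherwise $F^*\ge O_p$, which we assume from now on.

Give a gap $(s,t)$ the integer weight $p+\lceil c(s,t)/\theta\rceil$. Let $W(s,t)$ be the least total weight of a partition of $[s,t]$, with $W(s,s)=0$. Then
$$\theta W(0,T)\le(1+1/p)(F^*+O_p). \tag{16}$$
By (2), inserting one point into a partition increases its weight by at most $p+1$.

Consider a round that starts at $s$. We show by induction on $j$ that
$$W(s,t)\le j\quad\Longrightarrow\quad t\le\tau_j. \tag{17}$$
This is clear for $t=s$. Otherwise let $(u,t)$ be the last gap of an optimal partition, and put $i=W(s,u)$. Then $u\le\tau_i$ by induction, and $c(u,t)\le(j-p-i)\theta$. Either $t\le\tau_i$, or $c(\tau_i,t)\le c(u,t)$. In both cases $t\le\mathrm{Next}(\tau_i,j-p-i)\le\tau_j$.

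Call the index chosen in Step 3 the *budget* of the round. In a nonfinal round, (17) gives $W(s,t)\ge\bar\jmath+1$ for every $t>\tau_{\bar\jmath}$. A sufficiently short extra gap has weight at most $p+1$. Hence the budget satisfies $\bar\jmath\le W(s,\tau_{\bar\jmath})+p$. In the final round, (17) shows that the budget is at most $W(s,T)$.

Insert the endpoints of the first $m$ nonfinal rounds into an optimal partition of $[0,T]$. This gives $m\bar\jmath\le W(0,T)+m(2p+1)$, so the algorithm terminates. Now let $m$ count all nonfinal rounds, and let $\Theta\ge m\bar\jmath$ be the total budget. The same argument gives
$$\Theta\le W(0,T)+m(2p+1)\le W(0,T)+\frac{\Theta}{p+1}.$$
Thus $\Theta\le(1+1/p)W(0,T)$.

A round with budget $j$ produces at most $j/p$ gaps. Each call overshoots its allowance by at most $\theta$. The sum of $c+O_p$ over these gaps is therefore at most $(1+1/p)j\theta$. With (16),
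$$F(\mathcal T)+O_p\le(1+1/p)^3(F^*+O_p)\le(1+7/p)(F^*+O_p).$$
Since $O_p\le F^*$, we get $F(\mathcal T)\le(1+14/p)F^*\le(1+\epsilon)F^*$.

Each round makes $O(\bar\jmath^{\,2})=O(\epsilon^{-4})$ calls, and each nonfinal round outputs an observation.

For a rotating game, implement $\mathrm{Next}(s,i)$ on a fixed dyadic grid on which $c(s,\cdot)$ changes by at most $\theta/4$ per cell. Evaluate $c$ within $\theta/8$ by Lemma 1(iii). Return $T$ if the computed $c(s,T)$ is at most $(i+\frac12)\theta$. Otherwise bisect for a cell where the computed value crosses this level, and return its right endpoint. This meets the specification of Next in polynomial time. ∎

## References

[1] Y. Huang and Q. Zhu, "A pursuit-evasion differential game with strategic information acquisition," arXiv:2102.05469, 2021.

[2] Y.-C. Ho, A. E. Bryson, and S. Baron, "Differential games and optimal pursuit-evasion strategies," *IEEE Trans. Automat. Control*, 1965.

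[3] H. J. Kushner, "On the optimum timing of observations for linear control systems with unknown initial state," *IEEE Trans. Automat. Control*, 1964.

[4] C. Cooper and N. Nahi, "An optimal stochastic control problem with observation cost," *IEEE Trans. Automat. Control*, 1971.

[5] D. Maity and J. S. Baras, "Optimal strategies for stochastic linear quadratic differential games with costly information," *Proc. IEEE CDC*, 2016.

[6] Y. Huang, J. Chen, and Q. Zhu, "Defending an asset with partial information and selected observations: A differential game framework," *Proc. IEEE CDC*, 2021.

[7] D. Maity, "Efficient communication for pursuit-evasion games with asymmetric information," arXiv:2307.01305, 2023.

[8] S. Aggarwal, T. Başar, and D. Maity, "Best response strategies for asymmetric sensing in linear-quadratic differential games," arXiv:2406.05632, 2024.

[9] D. S. Hirschberg and L. L. Larmore, "The least weight subsequence problem," *SIAM J. Comput.*, 1987.

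[10] R. Wilber, "The concave least-weight subsequence problem revisited," *J. Algorithms*, 1988.

[11] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," arXiv:2003.11951, 2020.

[12] V. Tzoumas, L. Carlone, G. J. Pappas, and A. Jadbabaie, "LQG control and sensing co-design," arXiv:1802.08376, 2018.

[13] P. Bell, J.-C. Delvenne, R. Jungers, and V. D. Blondel, "The continuous Skolem-Pisot problem: On the complexity of reachability for linear ordinary differential equations," arXiv:0809.2189, 2008.

[14] P. Bacik, J. Ouaknine, and J. Worrell, "On the complexity of the Skolem problem at low orders," arXiv:2507.11234, 2025.

[15] K. L. Manders and L. Adleman, "NP-complete decision problems for binary quadratics," *J. Comput. System Sci.*, 1978.

[16] D. Nguyen and I. Pak, "Short Presburger arithmetic is hard," arXiv:1708.08179, 2017.

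[17] D. Richardson, "Some undecidable problems involving elementary functions of a real variable," *J. Symbolic Logic*, 1968.

[18] E. Allender, D. A. M. Barrington, T. Chakraborty, S. Datta, and S. Roy, "Planar and grid graph reachability problems," *Theory Comput. Syst.*, 2009.

[19] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[20] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, 1975.

[21] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[22] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," *Proc. ACM STOC*, 1973.

[23] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. System Sci.*, 1970.
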